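# ERROR ESTIMATES FOR EXACT SPLIT BREGMAN ITERATION BY AVERAGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Yang, Möller and Osher for the split Bregman method with exactly solved subproblems. One inequality for the mean of the iterates gives the $O(1/k)$ bound on the Bregman distance of the last iterate under a source condition. Under a constraint qualification, the same inequality also produces the source element. No conjugate functional, Lyapunov function or subdifferential calculus is needed. For the exact split Bregman method applied to the dual of elastic net $\ell^1$ minimization, a one-step argument improves their $\ell^2$ estimate to a geometric rate.

*2020 Mathematics Subject Classification.* Primary 65K10, 90C25; Secondary 49M29.

*Key words and phrases.* Split Bregman method, augmented Lagrangian, source condition, $\ell^1$ minimization.

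## 1. Introduction

Compressed sensing recovers a sparse vector $u\in\mathbf R^n$ from $m\ll n$ linear measurements $f=Au$. This is commonly done by solving

$$\min_u \|u\|_1\quad\text{subject to } Au=f, \tag{1.1}$$

or, for some $\alpha>0$, the elastic net problem

$$\min_u \|u\|_1+\frac1{2\alpha}\|u\|^2\quad\text{subject to } Au=f. \tag{1.2}$$

Yang, Möller and Osher [16] proposed applying the split Bregman method [7] to the dual of (1.2). To compare this with primal approaches, they studied a general convex energy $H(u)+R(Tu)$ and the iteration

$$\begin{aligned}(u_k,d_k)&\in\arg\min_{u,d}\ H(u)+R(d)+\frac\lambda2\|Tu-d+b_{k-1}\|^2,\\ b_k&=b_{k-1}+Tu_k-d_k,\qquad b_0=0.\end{aligned} \tag{1.3}$$

As in their analysis, the minimization in (1.3) is exact and joint in $(u,d)$ throughout this paper.

Their main result [16, Lemma 4.3, (4.13), (4.14)] has three parts. A minimizer $\tilde u$ has a source element $q$. The Bregman distance between the solution and the $k$-th iterate is at most $\|q\|^2/(2\lambda k)$. The squared residual $\|Tu_k-d_k\|^2$ is at most $2(H(\tilde u)+R(T\tilde u))/(\lambda k)$. For the dual method they deduce that the squared $\ell^2$ error is at most $\alpha\|\tilde u\|^2/(\lambda k)$.

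We prove these statements with the same or better constants. Two hypotheses are tacit in [16]: the existence of $q$ needs a constraint qualification, and the residual bound needs nonnegative functionals. We state both and show that neither can simply be omitted.

Existing proofs start from a source element and compare every iterate with it. We instead show that the Lagrangian at the $k$-th iterate dominates a quadratic penalty functional at the mean of the iterates. This fact involves neither a solution nor a source element. The source condition is then used once, at a single point.

Section 2 fixes the notation and reviews the known proofs. Section 3 proves the averaging inequality. Section 4 derives the error estimates, first in general and then for $\ell^1$ minimization, and Section 5 concludes.

## 2. Bregman methods and their known estimates

### 2.1. Bregman iteration

Let $X$ be a real normed space, $Y$ a real Hilbert space, $K:X\to Y$ bounded and linear, and $g\in Y$. Let $J:X\to\mathbf R\cup\{+\infty\}$ be convex and not identically $+\infty$. For $\lambda>0$, Bregman iteration [11] for minimizing $J(x)$ subject to $Kx=g$ reads

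$$x_k\in\arg\min_x\ J(x)+\frac\lambda2\|Kx-g+b_{k-1}\|^2,\qquad b_k=b_{k-1}+Kx_k-g,\qquad b_0=0. \tag{2.1}$$

We always assume that these minimizers exist. They need not be unique. Define the residual and the Lagrangian by

$$r(x)=g-Kx,\qquad L(x,q)=J(x)+\langle q,r(x)\rangle,$$

and write

$$r_k=r(x_k),\qquad q_k=-\lambda b_k=\lambda(r_1+\dots+r_k),\qquad L_k=L(x_k,q_k).$$

Compare $x_k$ with $x_k+t(x-x_k)$ in (2.1), use the convexity of $J$, divide by $t$ and let $t\downarrow0$. This gives the usual optimality condition $J(x)-J(x_k)-\langle q_k,K(x-x_k)\rangle\ge0$, that is,

$$L_k\le L(x,q_k)\qquad\text{for all }x\in X. \tag{2.2}$$

Thus $p_k=K^*q_k\in\partial J(x_k)$. If $K\tilde x=g$, the Bregman distance is

$$D_J^{p_k}(\tilde x,x_k):=J(\tilde x)-J(x_k)-\langle p_k,\tilde x-x_k\rangle=J(\tilde x)-L_k\ \ge 0. \tag{2.3}$$

Nothing in the rest of this section is used in our proofs.

### 2.2. Estimates from a source condition

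Burger, Resmerita and He [2] proved that (2.3) is at most $\|q\|^2/(2\lambda k)$ if $K^*q\in\partial J(\tilde x)$. Following Moeller, Wittman, Bertozzi and Burger [9], the authors of [16] view (1.3) as an instance of (2.1) and obtain $q$ from the sum and chain rules for subdifferentials. They then quote both the error estimate and the residual estimate from [2].

### 2.3. Estimates from the proximal point method

Rockafellar [13] identified the multipliers $q_k$ as proximal point iterates for the dual functional $G(q)=J^*(K^*q)-\langle q,g\rangle$. Güler's inequality [8, Lemma 2.2] then gives, for every $q$,

$$G(q_k)-G(q)\le\frac{\|q\|^2-\|q-q_k\|^2}{2\lambda k}-\frac{\lambda k}2\|r_k\|^2. \tag{2.4}$$

It is proved by estimating the change of $\|q_j-q\|^2$ in each step, summing, and using monotonicity. For a source element $q$, the left side of (2.4) equals (2.3). This is the shortest earlier route known to us, and it is the one followed in [6, 5].

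Taylor, Hendrickx and Glineur [14] improved the factor $1/2$ in the proximal point rate to the optimal $1/4$. Berg Thomsen et al. [1] recently gave a short proof of that result with a potential function.

### 2.4. Estimates for averaged iterates

Applying Jensen's inequality to the mean of the iterates is standard in the ergodic analysis of augmented Lagrangian methods. The closest argument to ours is that of Xu [15, Theorem 4]. Its proof implies Lemma 3.2 below with the optimal value in place of the smaller number $L_k$. We keep $L_k$, because by (2.3) the difference between the two is exactly the error of the *last* iterate. Inequalities in which a dual value dominates a smoothed primal value also underlie Nesterov's excessive gap technique [10].

## 3. The averaging inequality

We begin with the classical monotonicity properties of the iteration (cf. [11, 8]).

**Lemma 3.1.** *For $j\ge1$ we have $L_{j+1}\ge L_j+\lambda\|r_{j+1}\|^2$ and $\|r_{j+1}\|\le\|r_j\|$.*

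*Proof.* By (2.2) and $q_{j+1}=q_j+\lambda r_{j+1}$,

$$\begin{aligned}L_j&\le L(x_{j+1},q_j)=L_{j+1}-\lambda\|r_{j+1}\|^2,\\ L_{j+1}&\le L(x_j,q_{j+1})=L_j+\lambda\langle r_{j+1},r_j\rangle.\end{aligned}$$

The first line is the first claim. Adding the two lines and applying the Cauchy–Schwarz inequality gives the second. □

The next lemma compares $k$ Bregman steps of weight $\lambda$ with a single quadratic penalty of weight $\lambda k$.

**Lemma 3.2.** *The mean $\bar x_k=(x_1+\dots+x_k)/k$ satisfies*

$$L_k\ \ge\ J(\bar x_k)+\frac{\lambda k}2\|r(\bar x_k)\|^2. \tag{3.1}$$

*Proof.* Since $L_j$ is nondecreasing,

$$L_k\ \ge\ \frac1k\sum_{j=1}^kL_j\ =\ \frac1k\sum_{j=1}^kJ(x_j)+\frac\lambda k\sum_{1\le i\le j\le k}\langle r_i,r_j\rangle. \tag{3.2}$$

The first term on the right is at least $J(\bar x_k)$ by convexity. The double sum equals $\frac12\|\sum_jr_j\|^2+\frac12\sum_j\|r_j\|^2$, and $\sum_jr_j=k\,r(\bar x_k)$. □

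## 4. Convergence analysis

### 4.1. Estimates for Bregman iteration

Fix $\tilde x$ with $K\tilde x=g$ and $J(\tilde x)<\infty$.

**Definition 4.1.** A vector $q\in Y$ is a *source element* if $K^*q\in\partial J(\tilde x)$, or equivalently if $J(\tilde x)\le L(x,q)$ for all $x$. A number $\kappa\ge0$ is an *exact penalty parameter* if

$$J(\tilde x)\le J(x)+\kappa\|r(x)\|\qquad\text{for all }x. \tag{4.1}$$

By the Cauchy–Schwarz inequality, the norm of any source element is an exact penalty parameter.

**Theorem 4.2.** *For all $k\ge1$, the iterates (2.1) satisfy*

$$\lambda k\|r_k\|^2\le J(\tilde x)-J(x_1). \tag{4.2}$$

*If $\kappa$ is an exact penalty parameter, for instance the norm of a source element, then*

$$D_J^{p_k}(\tilde x,x_k)\le\frac{\kappa^2}{2\lambda k}. \tag{4.3}$$

*Proof.* Since $L_1=J(x_1)+\lambda\|r_1\|^2$, (2.3) and Lemma 3.1 give $J(\tilde x)\ge L_k\ge J(x_1)+\lambda k\|r_k\|^2$. This is (4.2).

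Put $\rho=\|r(\bar x_k)\|$. By (3.1), and by (4.1) at $x=\bar x_k$,

$$0\ \le\ J(\tilde x)-L_k\ \le\ \kappa\rho-\frac{\lambda k}2\rho^2\ \le\ \frac{\kappa^2}{2\lambda k}. \tag{4.4}$$

In view of (2.3), this is (4.3). □

### 4.2. Estimates for split Bregman methods

Let $T:U\to Y$ be a bounded linear operator on a normed space $U$. Let $H$ and $R$ be convex functionals on $U$ and $Y$ with values in $\mathbf R\cup\{+\infty\}$, and let $\tilde u$ minimize $H(u)+R(Tu)$ with finite value. Iteration (1.3) is (2.1) with

$$x=(u,d),\qquad J(x)=H(u)+R(d),\qquad Kx=Tu-d,\qquad g=0.$$

We take $\tilde x=(\tilde u,T\tilde u)$. The subgradient $p_k$ has the components $p_u^k=T^*q_k$ and $p_d^k=-q_k$. A vector $q$ is a source element precisely when

$$T^*q\in\partial H(\tilde u),\qquad -q\in\partial R(T\tilde u). \tag{4.5}$$

Let $V$ be the linear span of $r(\operatorname{dom}J)=\operatorname{dom}R-T\operatorname{dom}H$. Our constraint qualification is the following.

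**(Q)** There are $\delta>0$ and $C\in\mathbf R$ such that every $z\in V$ with $\|z\|\le\delta$ equals $r(x')$ for some $x'$ with $J(x')\le C$.

It covers two standard hypotheses for the subdifferential rules used in [16]:

- There is a $v\in\operatorname{dom}H$ such that $R$ is finite and continuous at $Tv$. Take $x'=(v,Tv+z)$.
- The space $Y$ is finite dimensional and $0$ lies in the relative interior of $r(\operatorname{dom}J)$. This set then contains a basis of $V$ and its negatives. Fix a preimage in $\operatorname{dom}J$ of each of these vectors and take convex combinations.

We can now prove the main result of [16].

**Theorem 4.3.** *In the setting above, the iterates (1.3) have the following properties for all $k\ge1$.*

(i) *For every $q$ satisfying (4.5),*

$$\boxed{D_H^{p_u^k}(\tilde u,u_k)+D_R^{p_d^k}(T\tilde u,d_k)\le\frac{\|q\|^2}{2\lambda k}.} \tag{4.6}$$

(ii) *If $H$ and $R$ are nonnegative, then*

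$$\boxed{\lambda\|Tu_k-d_k\|^2\le\frac{H(\tilde u)+R(T\tilde u)}k.} \tag{4.7}$$

*For functionals of any sign, (4.7) holds with $H(u_1)+R(d_1)$ subtracted from the numerator.*

(iii) *If (Q) holds, then some $q$ satisfies (4.5).*

*Proof.* The Bregman distance of $J$ is the sum of those of $H$ and $R$, so (i) and (ii) are Theorem 4.2.

For (iii), let $x\in\operatorname{dom}J$ with $s=\|r(x)\|>0$. Choose $x'$ from (Q) for $z=-\delta r(x)/s$. The point $(\delta x+sx')/(\delta+s)$ has residual zero, so minimality and convexity give

$$(\delta+s)J(\tilde x)\le\delta J(x)+sC.$$

For $s=0$ this holds by minimality alone. Hence (4.1) holds with $\kappa=(C-J(\tilde x))/\delta$, which is nonnegative by (Q) with $z=0$.

Now (4.4) gives $\|q_k\|=\lambda k\rho\le2\kappa$, so a subsequence of $(q_k)$ converges weakly to some $q$. For every $x$, (2.2) and (4.4) give

$$L(x,q_k)\ge L_k\ge J(\tilde x)-\frac{\kappa^2}{2\lambda k}.$$

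Passing to the limit along the subsequence yields $L(x,q)\ge J(\tilde x)$. □

Estimate (4.6) is [16, (4.13)], and (4.7) improves [16, (4.14)] by a factor of two. The ideas behind (iii) have precedents. See Burke [3] for the relation between exact penalties and multipliers, and [6] and [5, Theorem 3.3] for deducing a source condition from bounded dual iterates.

The sign hypothesis for (4.7) cannot be dropped. Subtracting a large constant from $H$ leaves the iterates unchanged and makes the right side negative. The following example shows that without a qualification, both the source condition and the rate can fail.

**Example 4.4.** Let $U=Y=\mathbf R$ and $T=1$. Let $H(u)=-\sqrt u$ on $[0,\infty)$ and $H=+\infty$ elsewhere, and let $R$ be the indicator function of $\{0\}$. Then $\tilde u=0$ and $\partial H(0)=\emptyset$.

The iterates exist, with $d_k=0$ and $u_k>0$. The numbers $s_k=-q_k$ satisfy $s_0=0$ and

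$$s_k=\frac1{2\sqrt{u_k}},\qquad s_k-s_{k-1}=\lambda u_k=\frac{\lambda}{4s_k^2}.$$

Thus $s_k^3-s_{k-1}^3\le3s_k^2(s_k-s_{k-1})=3\lambda/4$. The left side of (4.6) is therefore

$$\sqrt{u_k}-s_ku_k=\frac1{4s_k}\ge(48\lambda k)^{-1/3},$$

which is not $O(1/k)$.

### 4.3. Halving the constant

The proof of the main result is complete. Keeping the terms discarded in Lemma 3.2 also recovers the constant of [14, 1], which we use in Section 4.4.3.

**Proposition 4.5.** *If $\kappa$ is an exact penalty parameter, then $D_J^{p_k}(\tilde x,x_k)\le\kappa^2/(4\lambda k)$.*

*Proof.* Lemma 3.1 gives $L_k\ge L_j+\lambda(k-j)\|r_k\|^2$ for $j\le k$. We may therefore add $\frac{\lambda(k-1)}2\|r_k\|^2$ to the right side of (3.2). The discarded term $\frac\lambda{2k}\sum_j\|r_j\|^2$ is at least $\frac\lambda2\|r_k\|^2$. Hence

$$L_k\ge J(\bar x_k)+\frac{\lambda k}2\big(\|r(\bar x_k)\|^2+\|r_k\|^2\big).$$

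Add the identity $L_k=J(x_k)+\lambda k\langle r(\bar x_k),r_k\rangle$ and divide by two. For $\hat x=(\bar x_k+x_k)/2$, convexity gives

$$L_k\ge J(\hat x)+\lambda k\|r(\hat x)\|^2.$$

By (4.1), $J(\tilde x)-L_k\le\kappa\|r(\hat x)\|-\lambda k\|r(\hat x)\|^2\le\kappa^2/(4\lambda k)$. □

### 4.4. Estimates for $\ell^1$ minimization

Let $A\in\mathbf R^{m\times n}$ and let $f$ lie in its range. We treat the three splittings of [16, Section 4.3]. None of them requires us to find a source element.

#### 4.4.1. The primal method

Let $\tilde u$ solve (1.1). Take $T=I$, $H=\|\cdot\|_1$, and $R$ the indicator function of $\{d:Ad=f\}$. If $Ad=f$, then

$$\|\tilde u\|_1\le\|d\|_1\le\|u\|_1+\sqrt n\,\|d-u\|,$$

so (4.1) holds with $\kappa=\sqrt n$. Since $\langle p_u^k,u_k\rangle=\|u_k\|_1$ and $Ad_k=f$, Theorem 4.2 gives

$$\|\tilde u\|_1-\langle p_u^k,\tilde u\rangle\le\frac n{2\lambda k},\qquad\|Au_k-f\|^2\le\frac{\|A\|^2\|\tilde u\|_1}{\lambda k}.$$

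These imply [16, (4.17), (4.18)].

#### 4.4.2. The dual method with elastic net

Let $\tilde u$ solve (1.2). The dual method is (1.3) in the variables $(y,d)$, with

$$T=A^t,\qquad H(y)=-\langle f,y\rangle,\qquad R(d)=\frac\alpha2\|\operatorname{shrink}(d,1)\|^2,$$

where $\operatorname{shrink}(d,1)_i=\operatorname{sign}(d_i)\max(|d_i|-1,0)$. Because $H(y)=-\langle\tilde u,A^ty\rangle$, each subproblem is continuous and coercive in $(A^ty,d)$, so the iterates exist. The reconstruction is $u_k=\alpha\operatorname{shrink}(d_k,1)$.

Here even the averaging can be skipped. The proof below is Rockafellar's contraction argument for strongly monotone operators [12], written out for this problem.

**Theorem 4.6.** *For all $k\ge1$, the exact dual method satisfies*

$$\|u_k-\tilde u\|^2\le\Big(1+\frac\lambda\alpha\Big)^{-2k}\|\tilde u\|^2\le\frac\alpha{4\lambda k}\|\tilde u\|^2. \tag{4.8}$$

*Proof.* Both $H$ and $R$ are differentiable, so (2.2) says that $Aq_k=-f$ and $-q_k=\nabla R(d_k)=u_k$. Put $u_0=0$ and $e_k=u_k-\tilde u$. For $k\ge1$ we obtain

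$$Ae_k=0,\qquad e_{k-1}-e_k=q_k-q_{k-1}=\lambda(d_k-A^ty_k).$$

The entries of $d_k-u_k/\alpha$ lie in $[-1,1]$ and equal the signs of the entries of $u_k$ on its support. This gives the first inequality in

$$\Big\langle d_k-\frac{u_k}\alpha,e_k\Big\rangle\ \ge\ \|u_k\|_1-\|\tilde u\|_1\ \ge\ -\frac1\alpha\langle\tilde u,e_k\rangle.$$

The second follows by comparing $\tilde u$ with the feasible point $\tilde u+te_k$ in (1.2), using the convexity of $\|\cdot\|_1$ and letting $t\downarrow0$. Consequently

$$\langle e_{k-1}-e_k,e_k\rangle=\lambda\langle d_k,e_k\rangle\ge\frac\lambda\alpha\|e_k\|^2.$$

By the Cauchy–Schwarz inequality, $(1+\lambda/\alpha)\|e_k\|\le\|e_{k-1}\|$. Since $e_0=-\tilde u$, the first bound follows. The second follows from $(1+\lambda/\alpha)^{2k}\ge(1+k\lambda/\alpha)^2\ge4k\lambda/\alpha$. □

In particular, [16, (4.23)] holds with a constant four times smaller.

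#### 4.4.3. The primal method with elastic net

Let $\tilde u$ solve (1.2). Take $T=I$ and $R=\|\cdot\|_1$. Let $H(u)=\frac1{2\alpha}\|u\|^2$ if $Au=f$, and $H(u)=+\infty$ otherwise. Then

$$J(\tilde x)\le H(u)+\|u\|_1\le J(u,d)+\sqrt n\,\|d-u\|,$$

so again (4.1) holds with $\kappa=\sqrt n$. Since $p_u^k-u_k/\alpha$ is orthogonal to $\ker A$, we have $D_H^{p_u^k}(\tilde u,u_k)=\frac1{2\alpha}\|u_k-\tilde u\|^2$. Proposition 4.5 gives

$$\frac1\alpha\|u_k-\tilde u\|^2+2D_{\|\cdot\|_1}^{p_d^k}(\tilde u,d_k)\le\frac n{2\lambda k}.$$

This implies [16, (4.27)] as printed. The formula for $D_H$ in [16, (4.26)] lacks a factor $1/2$, which is why we need Proposition 4.5 here.

**Remarks.**

- Our proof shares (2.2) and Lemma 3.1 with the earlier ones. Moreover, (3.1) is a primal counterpart of (2.4): inserting $\frac{\lambda k}2\|r\|^2\ge\langle q,r\rangle-\frac{\|q\|^2}{2\lambda k}$ into (3.1) gives (2.4) without its negative terms. The general rates are therefore not new, and the gain lies in the argument. The single line (3.2) replaces the passage to the dual, the recursion for $\|q_j-q\|^2$ and its summation. It also bounds the multipliers, which removes the need for subdifferential calculus.
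- Like the estimates in [16], ours do not cover the variant that performs one alternating sweep per step. For the alternating dual method, Demanet and Zhang [4] proved eventual linear convergence under nondegeneracy assumptions.

## 5. Conclusion

For exactly solved subproblems, the split Bregman error estimate follows from the monotonicity of the Lagrangian values, Jensen's inequality and the expansion of $\|r_1+\dots+r_k\|^2$. The only information needed about the solution is the exact penalty inequality (4.1) at the mean of the iterates. For the two primal $\ell^1$ methods, this comes from the triangle inequality. For the dual method, each exact step reduces the $\ell^2$ error by at least the factor $1+\lambda/\alpha$, whatever the matrix and the sparsity of the solution.

## References

1. D. Berg Thomsen, M. Upadhyaya, B. Goujaud, A. Dieuleveut, and A. Taylor, *Finding simple proofs for first-order optimization*, preprint, 2026, arXiv:2607.08753.
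2. M. Burger, E. Resmerita, and L. He, *Error estimation for Bregman iterations and inverse scale space methods in image restoration*, Computing **81** (2007), 109–135.
3. J. V. Burke, *An exact penalization viewpoint of constrained optimization*, SIAM J. Control Optim. **29** (1991), 968–998.
4. L. Demanet and X. Zhang, *Eventual linear convergence of the Douglas–Rachford iteration for basis pursuit*, arXiv:1301.0542.
5. K. Frick, D. A. Lorenz, and E. Resmerita, *Morozov's principle for the augmented Lagrangian method applied to linear inverse problems*, arXiv:1010.5181.
6. K. Frick and O. Scherzer, *Regularization of ill-posed linear equations by the non-stationary augmented Lagrangian method*, J. Integral Equations Appl. **22** (2010), 217–257.
7. T. Goldstein and S. Osher, *The split Bregman method for $\ell^1$ regularized problems*, SIAM J. Imaging Sci. **2** (2009), 323–343.
8. O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.
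9. M. Moeller, T. Wittman, A. L. Bertozzi, and M. Burger, *A variational approach for sharpening high dimensional images*, SIAM J. Imaging Sci. **5** (2012), 150–178.
10. Yu. Nesterov, *Excessive gap technique in nonsmooth convex minimization*, SIAM J. Optim. **16** (2005), 235–249.
11. S. Osher, M. Burger, D. Goldfarb, J. Xu, and W. Yin, *An iterative regularization method for total variation-based image restoration*, Multiscale Model. Simul. **4** (2005), 460–489.
12. R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976), 877–898.
13. R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res. **1** (1976), 97–116.
14. A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Exact worst-case performance of first-order methods for composite convex optimization*, SIAM J. Optim. **27** (2017), 1283–1313.
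15. Y. Xu, *Iteration complexity of inexact augmented Lagrangian methods for constrained convex programming*, arXiv:1711.05812.
16. Y. Yang, M. Möller, and S. Osher, *A dual split Bregman method for fast $\ell^1$ minimization*, Math. Comp. **82** (2013), 2061–2085; UCLA CAM Report 11-57. Statement and equation numbers refer to the preprint.
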